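\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

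\begin{document}

\title[A Carleman-type threshold for HJB PPDEs]{A Carleman-type threshold for the
convergence of viscosity solutions to path-dependent Hamilton--Jacobi--Bellman PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the convergence of solutions to degenerate path-dependent
Hamilton--Jacobi--Bellman PDEs with bounded coefficients, without assuming that the
limit equation has a Lipschitz control representation. Suppose instead that the $k$-th
path derivatives of its Hamiltonian are bounded by $C^{k+1}M_k$, where $M_k^{1/k}$ is
nondecreasing. If $\sum_k M_k^{-2/k}=\infty$, then compact convergence of uniformly
bounded continuous data implies compact convergence of the value functions, in every
dimension. If the series converges, this implication fails in every dimension
$d\ge 12$. In particular, real analyticity is not sufficient in these dimensions.
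\end{abstract}

\maketitle

\section{Introduction}

Path-dependent Hamilton--Jacobi--Bellman equations are the Kolmogorov equations of
non-Markovian control problems and of sublinear expectations such as the random
$G$-expectation \cite{nutz}. Their viscosity solutions in the sense of Crandall and
Lions were studied in \cite{CGRR,CN,zhou}. The equations have the form
\begin{equation}\label{eq: PPDE}
\begin{cases}
\dot\partial v+H(t,\omega,\nabla v,\nabla^2v)=0 & \text{on }[0,T)\times C([0,T];\bR^d),\\
v(T,\cdot)=\psi,
\end{cases}
\end{equation}
where $\dot\partial$ and $\nabla$ are the horizontal and vertical derivatives, and
\begin{equation}\label{eq: control form}
H(t,\omega,p,A)=\sup_{f\in F}\Big\{\la b(f,t,\omega),p\ra
+\tfrac12\tr\big[\sigma\sigma^*(f,t,\omega)A\big]\Big\}.
\end{equation}
Criens \cite{C} proved that the solutions converge uniformly on compact sets when
$b$, $\sigma$ and $\psi$ do. Apart from convexity and growth conditions, he assumes
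that each set of coefficients, including the limit, is Lipschitz continuous in the path.

This hypothesis concerns $b$ and $\sigma$, whereas the equation and the value function
depend only on $H$. We ask whether it can be replaced by smoothness of the Hamiltonian:
\begin{center}
\emph{How smooth must $\omega\mapsto H(t,\omega,p,A)$ be for the convergence theorem
to hold?}
\end{center}
Three classical cases suggest that two derivatives should be enough. For first order
equations, a Lipschitz continuous $H$ has a representation \eqref{eq: control form}
with Lipschitz coefficients, which is built from Steiner points; see
\cite[Chapter~9]{AF} and, for stable versions, \cite{FS,MP}. The same construction
works for uniformly elliptic equations, because the square root is smooth on positive
definite matrices. For degenerate linear equations, two bounded derivatives suffice by
the theorem of Freidlin \cite{freidlin} and Phillips and Sarason \cite{PS}; see
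\cite{krylov} for refinements motivated by Bellman equations.

For equations that are both degenerate and nonlinear, the answer is different. We
consider bounded Hamiltonians whose $k$-th path derivatives are bounded by
$C^{k+1}M_k(|p|+|A|)$, where $M_k^{1/k}$ is nondecreasing. The decisive condition is
\begin{equation}\label{eq: carleman}
\sum_{k=1}^\infty M_k^{-2/k}=\infty .
\end{equation}
Theorem~\ref{thm: positive} shows that the convergence theorem holds in every dimension
when the limit Hamiltonian belongs to a class with \eqref{eq: carleman}. The
approximating data need only be continuous and uniformly bounded, and the limit need
not have any Lipschitz representation. Theorem~\ref{thm: negative} shows that, for
$d\ge12$, the convergence theorem fails in \emph{every} class that violates
\eqref{eq: carleman}. It fails even though each approximating equation has Lipschitz
coefficients and the Hamiltonians converge uniformly with all their path derivatives.

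Condition \eqref{eq: carleman} is stronger than Carleman's quasi-analyticity condition
$\sum_kM_k^{-1/k}=\infty$. For $M_k=(k!)^\nu$ it holds exactly when $\nu\le1/2$, so it
excludes the real analytic class $\nu=1$.

Let us compare this with what is known. Stability under uniform convergence, in a
Lipschitz setting, is proved in \cite{zhou}. For first order path-dependent equations,
stability of minimax solutions under weak assumptions is proved in \cite{gomoyunov}.
For merely continuous coefficients the value function is upper semicontinuous but may be
discontinuous; see \cite[Theorem~4.4, Example~4.5]{CN} and the recent Markovian theory
in \cite{PCP}. The examples given there come from non-uniqueness for equations with
rough coefficients. We are not aware of earlier work that identifies a threshold among
the infinitely differentiable Hamiltonians.

The proof of sufficiency smooths $H$ in the variables $(p,A)$. This gives smooth
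selections of the set of characteristics, which are a local version of the Steiner
point. Kolmogorov's interpolation inequality then yields a modulus of continuity that
satisfies the condition of Watanabe and Yamada \cite{WY} under \eqref{eq: carleman}.
Roughly speaking, an error needs time $M_k^{-2/k}$ to grow from $e^{-k-1}$ to $e^{-k}$.

For necessity we have to realize this growth against \emph{all} admissible laws. The
difficulty is that a controller can usually spend some noise to bring an error back to
zero. We prevent this by measuring errors as deviations from the graph of quaternion
multiplication. Every available noise in the error is then close to isotropic, and zero
cannot be hit. The construction uses three known ideas: the polarity of points, as in
the counterexample of \cite{WY}; the fact that quaternion multiplication is a harmonic
morphism \cite{BW}; and martingales that move tangentially to spheres \cite{ST}.

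Section~\ref{sec: main} contains the results and a Markovian example. Sufficiency is
proved in Section~\ref{sec: positive} and necessity in Section~\ref{sec: negative}. The
computations for the example are in Appendix~\ref{app: example}.

\section{A sharp convergence result for smooth Hamiltonians}\label{sec: main}

Fix $d\in\mathbb N$ and $T>0$. Let $\Omega:=C([0,T];\bR^d)$, let $X$ be the coordinate
process and set $\|\omega\|_t:=\sup_{s\le t}|\omega(s)|$. We write $\bS^d$ for the
symmetric and $\bS^d_+$ for the positive semidefinite matrices. The Frobenius and
operator norms are $|\cdot|$ and $|\cdot|_{\rm op}$. The space $\bV:=\bR^d\times\bS^d$
carries the scalar product
\[
\la(b,a),(p,A)\ra:=\la b,p\ra+\tfrac12\tr[aA],
\]
and $d_H$ is the corresponding Hausdorff distance. A map on $[0,T]\times\Omega$ is
\emph{non-anticipative} if it depends on $(t,\omega)$ only through
$(t,\omega_{\cdot\wedge t})$.

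\begin{definition}
A \emph{Hamiltonian} is a function
\[
H(t,\omega,z)=\max_{\theta\in\Theta(t,\omega)}\la\theta,z\ra,
\qquad (t,\omega,z)\in[0,T]\times\Omega\times\bV,
\]
where $\Theta$ is a bounded, $d_H$-continuous and non-anticipative correspondence with
nonempty compact convex values in $\bR^d\times\bS^d_+$. It is \emph{Lipschitz
representable} if
\[
\Theta(t,\omega)=\{(b,\sigma\sigma^*)(f,t,\omega)\colon f\in F\}
\]
for a compact metrizable space $F$ and continuous non-anticipative coefficients $b$
and $\sigma$ that are Lipschitz continuous in $\omega$, uniformly in $(f,t)$.
\end{definition}

The objects $H$ and $\Theta$ determine each other, and
$d_H(\Theta,\Theta')=\sup_{|z|\le1}|H-H'|$ at each $(t,\omega)$.

A continuous adapted process $Y$ is an \emph{It\^o process from $(t,\omega)$ with
characteristics $\theta=(b,a)$} if $Y=\omega$ on $[0,t]$ and, after time $t$, it is a
semimartingale with drift $b_s\,ds$ and quadratic covariation $a_s\,ds$. Let
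$\cC(t,\omega)$ be the set of laws $P$ on $\Omega$ under which $X$ is such a process,
for the usual augmentation $(\cF_s)$ of its natural filtration, with
$\theta_s\in\Theta(s,X)$ for $ds\otimes P$-almost all points with $s>t$. For bounded
continuous $\psi\colon\Omega\to\bR$, the \emph{value function} is
\[
v(t,\omega):=\sup_{P\in\cC(t,\omega)}E^P[\psi].
\]
Viscosity solutions are understood as in \cite[Definition~2.1]{C}. They enter our
arguments only through the next theorem. Part~(i) is \cite[Lemma~2.10, Theorem~4.3]{CN},
applied to the parametrization of $\Theta$ by metric projections of the points of a
large ball. Part~(ii) follows from (i), \cite[Theorem~6.2]{zhou} and
\cite[Theorem~3.4]{C}.

\begin{theorem}\label{thm: known}
Let $H$ be a Hamiltonian and let $\psi$ be bounded and continuous.
\begin{enumerate}
\item[\textup{(i)}] The sets $\cC(t,\omega)$ are nonempty. If $v$ is continuous, it is
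a viscosity solution to \eqref{eq: PPDE}.
\item[\textup{(ii)}] If $H$ is Lipschitz representable and $\psi$ is Lipschitz
continuous, then $v$ is the only bounded viscosity solution to \eqref{eq: PPDE} that
satisfies, for some $C>0$,
\[
|v(t,\omega)-v(s,\alpha)|\le C\big[(1+\|\omega\|_t+\|\alpha\|_s)|t-s|^{1/2}
+\|\omega_{\cdot\wedge t}-\alpha_{\cdot\wedge s}\|_T\big].
\]
\end{enumerate}
\end{theorem}

From now on, $M=(M_k)_{k\ge0}$ is a sequence of positive numbers such that $M_0=1$ and
\[
\lambda_k:=M_k^{1/k},\quad k\ge1,\qquad\text{is nondecreasing.}
\]
Every log-convex sequence with $M_0=1$ has this property.

\begin{definition}
A Hamiltonian $H$ is \emph{of class $M$} if there is a constant $C$ such that, for all
$(t,\omega,z)$ and all $\eta\in\Omega$ with $\|\eta\|_T\le1$, the function
$\bR\ni y\mapsto H(t,\omega+y\eta,z)$ is smooth and
\[
|\partial_y^kH(t,\omega+y\eta,z)|\le C^{k+1}M_k|z|,\qquad k\ge0 .
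\]
We call these derivatives the \emph{path derivatives} of $H$.
\end{definition}

Consider Hamiltonians $H^n$ and continuous functions $\psi^n$, $n\in\mathbb Z_+$. We
write $\Theta^n$, $\cC^n$ and $v^n$ for the associated objects.

\begin{condition}\label{cond: conv}\quad
\begin{enumerate}
\item[\textup{(i)}] There is a constant $C$ with $|H^n(t,\omega,z)|\le C|z|$ and
$|\psi^n(\omega)|\le C$ for all $n,t,\omega,z$.
\item[\textup{(ii)}] $H^n\to H^0$ and $\psi^n\to\psi^0$ uniformly on compact subsets of
$[0,T]\times\Omega\times\bV$ and $\Omega$, respectively.
\end{enumerate}
\end{condition}

The following two theorems are our main results.

\begin{theorem}\label{thm: positive}
Let $d\ge1$. Suppose that Condition~\ref{cond: conv} holds, that $H^0$ is of class $M$,
and that $\sum_kM_k^{-2/k}=\infty$. Then $v^0$ is a continuous viscosity solution to
\eqref{eq: PPDE} with data $(H^0,\psi^0)$, and $v^n\to v^0$ uniformly on compact
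subsets of $[0,T]\times\Omega$.
\end{theorem}

\begin{theorem}\label{thm: negative}
Let $d\ge12$ and suppose that $\sum_kM_k^{-2/k}<\infty$. There are Hamiltonians
$H^0,H^1,\dots$ without drift, all of class $M$ with the same constant, and a bounded
Lipschitz continuous function $\psi$ such that, with $\psi^n:=\psi$:
\begin{enumerate}
\item[\textup{(i)}] $H^n$ is Lipschitz representable for every $n\ge1$;
\item[\textup{(ii)}] $H^n\to H^0$ uniformly on $[0,T]\times\Omega\times\{|z|\le1\}$,
and the same holds for the path derivatives of every order;
\item[\textup{(iii)}] $v^n(0,0)=0$ for even $n$ and $v^n(0,0)\le-4^{-8}$ for odd $n$;
\item[\textup{(iv)}] $v^0$ is discontinuous at $(0,0)$.
\end{enumerate}
\end{theorem}

By (i) and Theorem~\ref{thm: known}, the functions $v^1,v^2,\dots$ in
Theorem~\ref{thm: negative} are the viscosity solutions considered in \cite{C}. By
(iii), they have no pointwise limit. Hence no other notion of solution for the limit
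equation can restore convergence. Since $(k!)^{1/k}$ is increasing and of order $k$, we
obtain the following.

\begin{corollary}
Let $d\ge12$. Condition~\ref{cond: conv} implies compact convergence $v^n\to v^0$ for
all data with $H^0$ of class $M$ if and only if \eqref{eq: carleman} holds. For
$M_k=(k!)^\nu$ with $\nu\ge0$, this is the case if and only if $\nu\le1/2$.
\end{corollary}

\begin{remark}
We do not determine the threshold for $d<12$, or within the class of Markovian
Hamiltonians. Theorem~\ref{thm: positive} identifies a common limit for all
approximations. It does not assert uniqueness among all continuous viscosity solutions.
\end{remark}

The next example shows that Theorem~\ref{thm: positive} covers limits to which
\cite{C} does not apply. It also shows that $C^\infty$ regularity is insufficient even
for Markovian equations in dimension three.

\begin{example}\label{ex: markov}
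For $g\in[-1,1]$, consider the polygon
\[
D(g):=\{(m,y)\in\bR^2\colon |m|\le1,\ |m-g|\le y\le2\}.
\]
Maximizing first over $y$ and then over $m$ gives its support function
\begin{equation}\label{eq: polygon}
\begin{split}
h(g;p,q)&:=\max_{(m,y)\in D(g)}(pm+qy)\\
&=(|p|-q^-)^++2q^++g\max\{-q^-,\min\{p,q^-\}\}.
\end{split}
\end{equation}
Thus $h$ is affine in $g$, with slope at most $|q|$ in absolute value.

Let $d=3$, and let $\mu,\eps\colon(0,T]\to(0,\infty)$ be continuous with $\eps(0+)=0$.
Define
\[
H(t,\omega,p,A):=\sum_{j=1}^3
h\big(\tfrac12\sin(\mu(t)\omega_j(t));\,p_j,\,\tfrac12\eps(t)\tr A\big)
\]
for $t>0$, and $H:=\sum_j|p_j|$ for $t=0$. This Hamiltonian is of class $M$ whenever
$\sup_t\eps(t)\mu(t)^k\le C^{k+1}M_k$ for all $k$.
\begin{enumerate}
\item[(a)] For $\mu(t)=1/t$ and $\eps(t)=e^{-1/t^2}$, it is of class $(k!)^{1/2}$, but
it is not Lipschitz representable.
\item[(b)] For $\delta>0$, $\mu(t)=t^{-1-\delta}$ and
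$\eps(t)=\exp(-t^{-\delta}/(16\delta))$, it is of class $(k!)^{1+1/\delta}$. The value
function for $\psi(\omega)=-\min\{|\omega(T)|,1\}$ is discontinuous at $(0,0)$.
\end{enumerate}
These claims are proved in Appendix~\ref{app: example}.
\end{example}

\section{Smooth selections and the proof of Theorem~\ref{thm: positive}}
\label{sec: positive}

We first state two auxiliary results, then deduce the theorem, and finally prove them.
The letter $C$ denotes constants that may change from line to line.

\subsection{A modulus of continuity and a closedness lemma}
On $\bR^d\times\bS^d_+$ define the metric $\varrho$ by
\[
\varrho((b,a),(b',a'))^2:=|b-b'|^2+|\sqrt a-\sqrt{a'}|^2 .
\]
The standard inequality $|\sqrt a-\sqrt{a'}|_{\rm op}^2\le|a-a'|_{\rm op}$ shows that,
on bounded sets,
\begin{equation}\label{eq: holder}
\varrho(\theta,\theta')^2\le C|\theta-\theta'|.
\end{equation}
Set
\[
\kappa(x):=\inf_{k\ge3}\big(e^{-2k}+\lambda_k^2x\big),\qquad x\ge0.
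\]
This function is concave, nondecreasing, continuous and vanishes only at zero. On
$[e^{-2k-2},e^{-2k}]$ it is at most $e^{-2k}(1+\lambda_k^2)$. Since
$\lambda_k\ge\lambda_1>0$, condition \eqref{eq: carleman} implies
\begin{equation}\label{eq: osgood}
\int_0^1\frac{dx}{\kappa(x)}\ge\sum_{k\ge3}\frac{1-e^{-2}}{1+\lambda_k^2}=\infty .
\end{equation}

\begin{proposition}\label{prop: modulus}
If $H$ is of class $M$, there is a constant $C$ such that
\[
\min_{\theta'\in\Theta(t,\alpha)}\varrho(\theta,\theta')^2
\le C\kappa\big(\|\omega-\alpha\|_t^2\big)
\]
for all $t\in[0,T]$, $\omega,\alpha\in\Omega$ and $\theta\in\Theta(t,\omega)$.
\end{proposition}

The second result is a variant of the upper hemicontinuity theorem
\cite[Theorem~4.4]{CN}.

\begin{lemma}\label{lem: closed}
Let $H$ be a Hamiltonian and $(t^j,\omega^j)\to(t,\omega)$. For each $j$, let $Y^j$ be
an It\^o process from $(t^j,\omega^j)$, on an arbitrary stochastic basis, with
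characteristics $\theta^j$ bounded uniformly in $j$. Then the laws of the $Y^j$ are
tight. If
\[
E\int_{t^j}^T\dist\big(\theta^j_s,\Theta(s,Y^j)\big)\,ds\to0,
\]
then all their accumulation points belong to $\cC(t,\omega)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm: positive}}
It suffices to prove that
\begin{equation}\label{eq: cont conv}
v^n(t^n,\omega^n)\to v^0(t^0,\omega^0)
\quad\text{whenever}\quad(t^n,\omega^n)\to(t^0,\omega^0).
\end{equation}
Indeed, for constant data this gives the continuity of $v^0$, and
Theorem~\ref{thm: known} gives the viscosity property. Compact convergence follows from
\eqref{eq: cont conv} by passing to subsequences. By Condition~\ref{cond: conv} and
tightness, $E^{P^n}[\psi^n]\to E^P[\psi^0]$ whenever $P^n\to P$ weakly.

\smallskip
\emph{Step 1: The upper bound.}
Choose $P^n\in\cC^n(t^n,\omega^n)$ within $1/n$ of the supremum. These laws are tight.
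The function $\sup_sd_H(\Theta^n(s,\cdot),\Theta^0(s,\cdot))$ is bounded uniformly in
$n$ and tends to zero uniformly on compact sets. Hence its $P^n$-expectation tends to
zero. By Lemma~\ref{lem: closed}, all accumulation points of $(P^n)$ lie in
$\cC^0(t^0,\omega^0)$. This proves $\limsup_nv^n(t^n,\omega^n)\le v^0(t^0,\omega^0)$.

\smallskip
\emph{Step 2: Following a given law.}
Fix $P\in\cC^0(t^0,\omega^0)$. Let $\theta=(b,a)$ be the characteristics of $X$, set to
zero up to time $t^0$. By \cite[Theorem~II.7.1$'$]{IW}, an extension of the canonical
space carries a Brownian motion $W$ with
\[
X_s=\omega^0(s\wedge t^0)+\int_0^sb_r\,dr+\int_0^s\sqrt{a_r}\,dW_r .
\]
By the measurable maximum theorem \cite[Theorem~18.19]{AB}, there is a Borel map
$\pi^n$ such that $\pi^n(s,\alpha,\theta)$ minimizes $\varrho(\theta,\cdot)$ over
$\Theta^n(s,\alpha)$. For $\delta\in(0,1]$ put $s_\delta:=(s-\delta)^+$ and define
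$Y=Y^{n,\delta}$ by
\begin{align*}
Y_s&=\omega^n(s\wedge t^n)+\int_0^sb'_r\,dr+\int_0^s\sqrt{a'_r}\,dW_r,\\
\theta'_s=(b'_s,a'_s)&:=\mathbf 1_{\{s>t^n\}}\,
\pi^n(s,Y_{\cdot\wedge s_\delta},\theta_s).
\end{align*}
Because of the delay, this is a recursive definition on intervals of length $\delta$.
The characteristics are uniformly bounded and the paths $\omega^n$ are relatively
compact, so the laws of all $Y^{n,\delta}$ are tight. Set
\begin{align*}
e_{n,\delta}:={}&E\int_0^Td_H\big(\Theta^0(s,Y),
\Theta^n(s,Y_{\cdot\wedge s_\delta})\big)\,ds\\
&+|t^n-t^0|+\|\omega^n_{\cdot\wedge t^n}-\omega^0_{\cdot\wedge t^0}\|_T^2 .
\end{align*}
The stopped versions of the paths in a compact set form a compact, hence
equicontinuous, set. On such a set, $\Theta^0$ is uniformly continuous and
$\Theta^n\to\Theta^0$ uniformly. Therefore $e_{n,\delta}\to0$ as
$(n,\delta)\to(\infty,0)$.

For $s>t^0\vee t^n$, Proposition~\ref{prop: modulus} and \eqref{eq: holder} give
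\[
\varrho(\theta_s,\theta'_s)^2\le C\kappa\big(\|X-Y\|_s^2\big)
+Cd_H\big(\Theta^0(s,Y),\Theta^n(s,Y_{\cdot\wedge s_\delta})\big).
\]
The left side is bounded, and it vanishes for $s\le t^0\wedge t^n$. By the inequalities
of Doob and Jensen,
\[
E\|X-Y\|_s^2\le Ce_{n,\delta}+C\int_0^s\kappa\big(E\|X-Y\|_r^2\big)\,dr,
\]
with $C$ independent of $(n,\delta)$. Bihari's inequality \cite{bihari} and
\eqref{eq: osgood} now yield
\begin{equation}\label{eq: tracking}
E\|X-Y^{n,\delta}\|_T^2\to0\qquad\text{as }(n,\delta)\to(\infty,0).
\end{equation}

\smallskip
\emph{Step 3: The lower bound.}
Fix $n$. For $s>t^n$,
\[
\dist(\theta'_s,\Theta^n(s,Y))\le
d_H\big(\Theta^n(s,Y_{\cdot\wedge s_\delta}),\Theta^n(s,Y)\big).
\]
As in Step~2, the expected time integral of the right side tends to zero with $\delta$.
By Lemma~\ref{lem: closed}, the laws of $Y^{n,\delta}$ have an accumulation point
$P^n\in\cC^n(t^n,\omega^n)$ as $\delta\to0$. Testing with bounded Lipschitz functions,
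we deduce from \eqref{eq: tracking} that $P^n\to P$. Thus
$\liminf_nv^n(t^n,\omega^n)\ge E^P[\psi^0]$. Taking the supremum over $P$ proves
\eqref{eq: cont conv}. \qed

\subsection{Proof of Proposition~\ref{prop: modulus}}
We use two classical facts.
\begin{itemize}
\item Kolmogorov's inequality \cite{kolmogorov}: if $u\in C^k(\bR)$ and $u,u^{(k)}$ are
bounded, then $\|u^{(j)}\|_\infty\le2\|u\|_\infty^{1-j/k}\|u^{(k)}\|_\infty^{j/k}$ for
$0<j<k$.
\item The square root theorem \cite[Theorem~5.2.3]{SV}: if $a\in C^2(\bR;\bS^d_+)$,
then $\sqrt a$ is Lipschitz continuous with constant $C_d\|a''\|_\infty^{1/2}$.
\end{itemize}
We may assume that $y_0:=\|\omega-\alpha\|_t>0$. Put
$\eta:=(\alpha-\omega)_{\cdot\wedge t}/y_0$, and abbreviate
$H(y,z):=H(t,\omega+y\eta,z)$ and $\Theta(y):=\Theta(t,\omega+y\eta)$. Then
$\Theta(0)=\Theta(t,\omega)$ and $\Theta(y_0)=\Theta(t,\alpha)$. Fix $k\ge3$ and set
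$R:=e^{2k}$. The constants below do not depend on $k,t,\omega,\alpha$ or $\theta$.

Let $\xi$ be a standard Gaussian vector in $\bV$. For a unit vector $e\in\bV$ define
\[
\vartheta_e(y):=E\big[\xi\,H(y,Re+\xi)\big]=E\big[\nabla_zH(y,Re+\xi)\big].
\]
The second equality is Gaussian integration by parts. The Lipschitz function
$H(y,\cdot)$ is differentiable almost everywhere, and its gradient at $z$ is the point
of $\Theta(y)$ that maximizes $\la\cdot,z\ra$. By convexity,
$\vartheta_e(y)\in\Theta(y)$. Differentiating the first expression in $y$ shows that
$\vartheta_e$ is smooth, with
\begin{equation}\label{eq: selection bounds}
|\vartheta_e|\le C,\qquad|\vartheta_e^{(k)}|\le C^{k+1}M_kR .
\end{equation}
Moreover, since $\la\nabla_zH(y,z),z\ra=H(y,z)$,
\[
R\la\vartheta_e(0),e\ra
=E\big[H(0,Re+\xi)-\la\nabla_zH(0,Re+\xi),\xi\ra\big]\ge RH(0,e)-C.
\]
Hence the support function of the convex hull of $\{\vartheta_e(0)\colon|e|=1\}$ is at
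least $H(0,\cdot)-C/R$ on the unit sphere. Consequently, some finite convex combination
$\vartheta$ of the functions $\vartheta_e$ satisfies
$|\vartheta(0)-\theta|\le Ce^{-2k}$. It also satisfies \eqref{eq: selection bounds},
and $\vartheta(y)\in\Theta(y)$ for all $y$.

As $R^{1/k}=e^2$, Kolmogorov's inequality, applied to the components of $\vartheta$,
gives $|\vartheta'|\le C\lambda_k$ and $|\vartheta''|\le C\lambda_k^2$. By the square
root theorem, $\varrho(\vartheta(0),\vartheta(y_0))\le C\lambda_ky_0$. Together with
\eqref{eq: holder}, this gives
\[
\varrho(\theta,\vartheta(y_0))^2\le C\big(e^{-2k}+\lambda_k^2y_0^2\big).
\]
It remains to take the infimum over $k$. \qed

\subsection{Proof of Lemma~\ref{lem: closed}}
The Burkholder--Davis--Gundy inequality and Kolmogorov's criterion give tightness, as
well as uniform bounds for all moments of $\|Y^j\|_T$. Let $P$ be an accumulation
point. Then $X=\omega$ on $[0,t]$, $P$-almost surely. For a polynomial $\phi$ of degree
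at most two, write $J\phi:=(\nabla\phi,\nabla^2\phi)$ and
\[
S_s^\phi:=\phi(X_s)-\int_t^sH(r,X,J\phi(X_r))\,dr,\qquad s\in[t,T].
\]
Let $t<s_1<s_2\le T$, and let $g\ge0$ be a bounded continuous function of the path up
to time $s_1$. For large $j$, It\^o's formula gives
\[
E\big[g(Y^j)(S^\phi_{s_2}-S^\phi_{s_1})(Y^j)\big]
\le\|g\|_\infty E\int_{s_1}^{s_2}|J\phi(Y^j_r)|
\dist(\theta^j_r,\Theta(r,Y^j))\,dr .
\]
The right side tends to zero by the Cauchy--Schwarz inequality, since the distance is
bounded. The functional on the left is continuous and has polynomial growth. Hence
$S^\phi$ is a continuous $P$-supermartingale.

Applying this to $\phi$ and $-\phi$, we see that $\phi(X)$ is a semimartingale after
$t$ with absolutely continuous drift. The choices $\phi=x_i$ and $\phi=x_ix_l$ show
that $X$ is an It\^o process from $(t,\omega)$. By It\^o's formula, its characteristics
satisfy
\[
\la\theta_s,J\phi(X_s)\ra\le H(s,X,J\phi(X_s))
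\]
almost everywhere, simultaneously for all $\phi$ with rational coefficients. The
vectors $J\phi(X_s)$ are dense in $\bV$. Therefore $\theta_s\in\Theta(s,X)$. \qed

\section{Quaternionic constraints and the proof of Theorem~\ref{thm: negative}}
\label{sec: negative}

It suffices to treat $d=12$, because further coordinates can be kept constant.

\subsection{The building blocks}
Identify $\bR^4$ with the quaternions $\bH$, and let $e_1,\dots,e_4$ be the standard
basis. We write the points of $\bR^{12}$ as $x=(u,w)$, where $u=(u',u'')\in\bH^2$ and
$w\in\bH$. Define
\[
N(x):=w-u'u''.
\]
Let $\beta\colon\bS^{12}\to\bH$ be the linear map with $\beta(x\otimes x)=u'u''$. It
depends only on the upper left $8\times8$ block, and we use the same letter for the
induced map on $\bS^8$. If $\xi$ is a continuous martingale with quadratic covariation
$a_r\,dr$, It\^o's formula reads
\begin{equation}\label{eq: ito N}
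dN(\xi_r)=\nabla N(\xi_r)\,d\xi_r-\beta(a_r)\,dr .
\end{equation}

We will use the Lyapunov function $\Psi(\zeta):=|\zeta|^{-1/2}$. In any dimension, for
$\zeta\ne0$,
\begin{equation}\label{eq: lyapunov}
\nabla\Psi(\zeta)=-\frac{\zeta}{2|\zeta|^{5/2}},\qquad
\tfrac12\tr[c\nabla^2\Psi(\zeta)]=\frac1{4|\zeta|^{5/2}}
\Big(\frac52\frac{\la c\zeta,\zeta\ra}{|\zeta|^2}-\tr c\Big).
\end{equation}
The second expression is nonpositive for all $c$ in the closed convex cone
\[
\cI:=\big\{c\in\bS^4_+\colon\tr c\ge\tfrac52|c|_{\rm op}\big\},
\]
which contains the identity $I_4$.

\begin{proposition}\label{prop: sets}
There are nonempty compact convex sets $\Sigma(\eps,g)\subset\bS^{12}_+$, for
$\eps\in[0,1]$ and $g\in[-1,1]^4$, that lie in a fixed ball and have the following
properties.
\begin{enumerate}
\item[\textup{(i)}] There are continuous functions $S_0,\dots,S_4$, with
$|S_j(\eps,A)|\le C\eps|A|$ for $j\ge1$, such that
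\[
\max_{a\in\Sigma(\eps,g)}\tfrac12\tr[aA]=S_0(\eps,A)+\sum_{j=1}^4g_jS_j(\eps,A).
\]
\item[\textup{(ii)}] If $a\in\Sigma(\eps,g)$ and $m:=44\beta(a)$, then $|m-g|\le4$ and
\[
\nabla N(x)\,a\,\nabla N(x)^*-\eps|m-g|I_4\in\cI\qquad\text{for all }x\in\bR^{12}.
\]
\item[\textup{(iii)}] Let $W$ be an eight-dimensional Brownian motion on $[0,1]$. There
is an $\bR^{12\times8}$-valued process $\varsigma$, predictable for its filtration,
such that $N(\int_0^\cdot\varsigma\,dW)=0$ and
$\varsigma\varsigma^*\in\Sigma(\eps,0)$ for every $\eps$.
\end{enumerate}
\end{proposition}

In words, the parameter $g$ prescribes a drift for $N$. Deviating from this drift
creates isotropic noise of order $\eps$, and all other noise in $N$ lies in $\cI$. The
parameter will be computed from the previous error by the following function. Put
$V(x):=\prod_{i=1}^{12}(1+x_i^2)$.

\begin{lemma}\label{lem: gamma}
For every $\Lambda>0$ there are a smooth function $\Gamma\colon\bR^{12}\to\bH$ and a
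constant $C_\Lambda$ such that
\begin{enumerate}
\item[\textup{(i)}] $|\Gamma|\le1/2$ and
$|\partial_y^j\Gamma(x+yx')|\le C_\Lambda^{j+1}|x'|^j$ for all $j\ge1$;
\item[\textup{(ii)}] $\Gamma=0$ on $\{N=0\}$, and
$|\Gamma|^{-1}\le4+V/(\Lambda|N|)$ on $\{N\ne0\}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm: negative}}
Since the sets $\Sigma(\eps,g)$ lie in a fixed ball, the conditional
Burkholder--Davis--Gundy inequality gives an absolute constant $c_0$ with the following
property. If $(\xi_r)_{r\le1}$ is a continuous martingale for a filtration
$(\mathcal G_r)$, starts at zero, and has a covariance density in this ball, then
\begin{equation}\label{eq: c0}
E\big[V(\xi_1)^{1/2}\mid\mathcal G_0\big]\le c_0^2 .
\end{equation}
We fix $\Lambda:=(4e^2c_0)^4$ and take $\Gamma$ from Lemma~\ref{lem: gamma}.

\smallskip
\emph{Step 1: The Hamiltonians.}
Set $\ell_k:=k^{-1}\sum_{i=1}^k\lambda_i^{-1}$. Hardy's inequality gives
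$\sum_k\ell_k^2\le4\sum_k\lambda_k^{-2}<\infty$. The sequence $\ell_k$ is
nonincreasing, $k\ell_k$ is nondecreasing, and $\ell_k\ge1/\lambda_k$. It follows that
\begin{equation}\label{eq: weights}
\ell_k^{-j}\le e^kM_j,\qquad j,k\ge1 .
\end{equation}
Indeed, for $j\ge k$ we have $\ell_k\ge\ell_j\ge1/\lambda_j$. For $j<k$ we have
$\ell_k\ge(j/k)/\lambda_j$ and $(k/j)^j\le e^k$.

Define
\[
\tau_k:=\frac{T\ell_k^2}{\sum_i\ell_i^2},\qquad t_k:=\sum_{i\ge k}\tau_i,\qquad
\Delta_k(\omega):=\frac{\omega(t_k)-\omega(t_{k+1})}{\sqrt{\tau_k}} .
\]
Then $t_1=T$ and $t_k\downarrow0$. We call $[t_{k+1},t_k]$ the $k$-th \emph{stage}.
Notice that stage $k+1$ precedes stage $k$. Let $\eps(t)$ be the piecewise linear
function with $\eps(t_k)=e^{-k}$ and $\eps(0)=0$, and let
$\varphi(r):=\sin^2(\pi r)$.

For $k\ge0$ put $\gamma^0_k:=\Gamma(\Delta_{k+1})$. For $n\ge1$ put
\[
\gamma^n_k:=
\begin{cases}
\Gamma(\Delta_{k+1}),&k<n,\\
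e_1/2,&k=n\text{ and $n$ is odd},\\
0,&\text{otherwise}.
\end{cases}
\]
For $n\ge0$, let $g^n(0,\omega):=0$ and
\[
g^n(t_{k+1}+r\tau_k,\omega):=\varphi(r)\gamma^n_k(\omega),\qquad r\in[0,1],\ k\ge1 .
\]
Finally, define
\[
\Theta^n(t,\omega):=\{0\}\times\Sigma\big(\eps(t),g^n(t,\omega)\big),\qquad
\psi:=-|\Gamma(\Delta_1)|^2 .
\]
The function $\psi$ is bounded and Lipschitz continuous. The maps $g^n$ are
non-anticipative, and they are continuous for $t>0$. By
Proposition~\ref{prop: sets}~(i),
\begin{equation}\label{eq: Hn}
H^n(t,\omega,p,A)=S_0(\eps(t),A)+\sum_{j=1}^4g^n_j(t,\omega)S_j(\eps(t),A).
\end{equation}
The sum is of order $\eps(t)|A|$, so $H^n$ is also continuous at $t=0$. Thus each $H^n$
is a Hamiltonian.

\smallskip
\emph{Step 2: Smoothness, convergence and Lipschitz representability.}
If $\|\eta\|_T\le1$, then $|\Delta_{k+1}(\eta)|\le C/\ell_{k+1}$. On stage $k$,
Lemma~\ref{lem: gamma}~(i), \eqref{eq: Hn} and \eqref{eq: weights} therefore give, for
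$j\ge1$,
\[
|\partial_y^jH^n(t,\omega+y\eta,z)|\le C^{j+1}e^{-k}\ell_{k+1}^{-j}|z|
\le eC^{j+1}M_j|z| .
\]
Hence all $H^n$ are of class $M$ with the same constant. We have $H^n=H^0$ on
$[t_n,T]$, and $\ell_{k+1}\ge\ell_1/(k+1)$. For every $j\ge0$, the $j$-th path
derivatives of $H^n-H^0$ are thus bounded by $C_j|z|\sup_{k\ge n}e^{-k}(k+1)^j$. This
proves~(ii).

Let $n\ge1$. Then $g^n$ is continuous, and it is Lipschitz continuous in $\omega$
uniformly in $t$. For $\iota\in\{-1,1\}^4$ set
$\rho_\iota(g):=\prod_j(1+\iota_jg_j)/2$. These weights satisfy
$\sum_\iota\rho_\iota(g)=1$ and $\sum_\iota\rho_\iota(g)\iota=g$. The support function
of $\Sigma(\eps,g)$ is affine in $g$, so
\[
\Sigma(\eps,g)=\sum_\iota\rho_\iota(g)\,\Sigma(\eps,\iota)
\]
as a Minkowski sum. Let $F$ be the product of sixteen copies of a closed ball that
contains all these sets. Let $a_\iota(f,t)$ be the metric projection of $f_\iota$ onto
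$\Sigma(\eps(t),\iota)$. It is continuous in $(f,t)$. Then $b:=0$ and the block row
\[
\sigma(f,t,\omega):=
\Big(\sqrt{\rho_\iota(g^n(t,\omega))}\sqrt{a_\iota(f,t)}\Big)_\iota
\in\bR^{12\times192}
\]
represent $\Theta^n$. Since $|g^n|\le1/2$, we have $\rho_\iota(g^n)\ge4^{-4}$. Hence
$\sigma$ is Lipschitz continuous in $\omega$, which proves~(i).

\smallskip
\emph{Step 3: Even $n$, including $n=0$.}
Let $W$ be an eight-dimensional Brownian motion on $[0,T]$. For each $k$, apply
Proposition~\ref{prop: sets}~(iii) to the Brownian motion
$\tau_k^{-1/2}(W_{t_{k+1}+r\tau_k}-W_{t_{k+1}})$, $r\in[0,1]$, and call the resulting
integrand $\varsigma^k$. Put $\bar\varsigma_{t_{k+1}+r\tau_k}:=\varsigma^k_r$ for
$r\in(0,1]$. This process is bounded, so $Y:=\int_0^\cdot\bar\varsigma\,dW$ is a
continuous martingale.

By construction, $N(\Delta_k(Y))=0$ for all $k$. For even $n$ it follows that
$g^n(\cdot,Y)=0$, and hence $(0,\bar\varsigma_t\bar\varsigma_t^*)\in\Theta^n(t,Y)$.
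Lemma~\ref{lem: closed}, applied to a constant sequence, shows that the law of $Y$ lies
in $\cC^n(0,0)$. Since $\psi(Y)=0$ and $\psi\le0$, we obtain $v^n(0,0)=0$.

\smallskip
\emph{Step 4: Errors grow under every admissible law.}
Let $n\ge0$, $k\ge1$, $t\le t_{k+1}$ and $P\in\cC^n(t,\omega)$. Write
$\gamma:=\gamma^n_k(X)$, which is $\cF_{t_{k+1}}$-measurable. We claim that, on
$\{\gamma\ne0\}$,
\begin{equation}\label{eq: stage}
E^P\big[|\Gamma(\Delta_k)|^{-1/4}\mid\cF_{t_{k+1}}\big]
\le2+e^{-2}\big(|\gamma|^{-1/4}+e^k\big).
\end{equation}
The process $\xi_r:=\tau_k^{-1/2}(X_{t_{k+1}+r\tau_k}-X_{t_{k+1}})$, $r\in[0,1]$, is a
martingale. Its covariance density satisfies $a_r\in\Sigma(\eps_r,\varphi(r)\gamma)$,
where $\eps_r:=\eps(t_{k+1}+r\tau_k)\ge e^{-k-1}$. Define
\[
Z_r:=N(\xi_r)-\frac{\gamma}{44}\int_r^1\varphi(s)\,ds .
\]
Then $Z_0=-\gamma/88$ and $Z_1=N(\Delta_k)$. Put
$\delta_r:=44\beta(a_r)-\varphi(r)\gamma$. By \eqref{eq: ito N} and
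Proposition~\ref{prop: sets}~(ii), the drift of $Z$ is $-\delta_r/44$, we have
$|\delta_r|\le4$, and the covariance density of $Z$ lies in
$\eps_r|\delta_r|I_4+\cI$. By \eqref{eq: lyapunov}, as long as $Z$ has not reached
zero, the drift of $\Psi(Z)$ is at most
\[
\frac{|\delta_r|}{|Z_r|^{5/2}}\Big(\frac{|Z_r|}{88}-\frac{3\eps_r}8\Big)
\le\eps_r^{-3/2}\le e^{3(k+1)/2}.
\]
For the first inequality, note that the left side is nonpositive when $|Z_r|\le\eps_r$.

Stop $Z$ when $|Z|\le1/i$, apply It\^o's formula on $\{|Z_0|>1/i\}$, and let
$i\to\infty$. Fatou's lemma shows that, on $\{\gamma\ne0\}$, the process $Z$ almost
surely does not reach zero and
\[
E^P\big[|N(\Delta_k)|^{-1/2}\mid\cF_{t_{k+1}}\big]
\le(88/|\gamma|)^{1/2}+e^{3(k+1)/2}.
\]
By Lemma~\ref{lem: gamma}~(ii),
$|\Gamma|^{-1/4}\le2+\Lambda^{-1/4}V^{1/4}|N|^{-1/4}$. The conditional Cauchy--Schwarz
inequality and \eqref{eq: c0} now bound the left side of \eqref{eq: stage} by
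\[
2+\Lambda^{-1/4}c_0\big(88^{1/4}|\gamma|^{-1/4}+e^{3(k+1)/4}\big)
\le2+4c_0\Lambda^{-1/4}\big(|\gamma|^{-1/4}+e^k\big).
\]
By our choice of $\Lambda$, this is \eqref{eq: stage}.

\smallskip
\emph{Step 5: Odd $n$, and the discontinuity of $v^0$.}
Let $n$ be odd and $P\in\cC^n(0,0)$. Set
$q_k:=E^P[|\gamma^n_k|^{-1/4}]\in[0,\infty]$ for $0\le k\le n$. Then
$q_n=2^{1/4}\le4e^n$. Suppose that $q_k\le4e^k$ for some $1\le k\le n$. Then
$\gamma^n_k\ne0$ almost surely. Since $\gamma^n_{k-1}=\Gamma(\Delta_k)$, the estimate
\eqref{eq: stage} gives
\[
q_{k-1}\le2+5e^{k-2}\le4e^{k-1}.
\]
By induction, $q_0\le4$. Jensen's inequality yields
\[
-E^P[\psi]=E^P\big[|\gamma^n_0|^2\big]\ge q_0^{-8}\ge4^{-8}.
\]
Together with Step~3, this proves~(iii).

For (iv), fix $x_0$ with $N(x_0)\ne0$. Let $\omega^i$ vanish on $[0,t_{i+2}]$, be
linear on $[t_{i+2},t_{i+1}]$, and equal $\sqrt{\tau_{i+1}}\,x_0$ afterwards. Under
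every $P\in\cC^0(t_{i+1},\omega^i)$ we have $\gamma^0_i=\Gamma(x_0)\ne0$. For large
$i$, we have $|\Gamma(x_0)|^{-1/4}\le4e^i$, and the same induction gives
$v^0(t_{i+1},\omega^i)\le-4^{-8}$. As $(t_{i+1},\omega^i)\to(0,0)$ and $v^0(0,0)=0$,
the proof is complete. \qed

\subsection{Proof of Proposition~\ref{prop: sets}}
For $r=(r',r'')\in\bH^2$ define the matrices $B_r\in\bR^{4\times8}$ and
$L_r\in\bR^{12\times8}$ by
\[
B_r(\xi',\xi''):=\xi'r''+r'\xi'',\qquad L_r:=\binom{I_8}{B_r}.
\]
The matrix $B_r$ is the derivative of quaternion multiplication at $r$, and it is
linear in $r$. For $x=(u,w)$ we have $\nabla N(x)=(-B_u,I_4)$, and therefore
\begin{equation}\label{eq: tilt}
\nabla N(x)L_r=B_{r-u}.
\end{equation}
For a unit quaternion $e$, define the compact set
\[
\mathcal A(e):=\big\{a\in\bS^8\colon0\le a\le2I_8,\ \beta(a)=e/11,\
B_raB_r^*\in\cI\text{ for all }r\in\bH^2\big\}.
\]
For $y\in\bH$ and $u\in\bH^2$, put
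\[
Q(y):=I_4-\frac{y\otimes y}{\max\{1,|y|^2\}},\qquad
a_0(u):=\diag\big(Q(u')^2,Q(u'')^2\big).
\]
The map $Q$ is bounded and Lipschitz continuous. The matrix $Q(y)^2$ lies between the
orthogonal projection onto $y^\perp$ and $I_4$. Since $a_0(u)$ is block diagonal,
$\beta(a_0(u))=0$.

\smallskip
\emph{Step 1: For all $u$ and $e$, there are $a^\pm\in\mathcal A(\pm e)$ with
$a^++a^-=2a_0(u)$.}
The subspaces $\{\xi'\colon\xi'\perp u'\}$ and
$\{\xi'\colon\overline{\xi'}e\perp u''\}$ of $\bH$ have dimension at least three. They
therefore contain a common unit vector $\xi'$. Put $\xi'':=\overline{\xi'}e$, so that
$|\xi''|=1$, $\xi''\perp u''$ and $\xi'\xi''=e$. The matrix
\[
c:=\begin{pmatrix}0&\xi'\otimes\xi''\\ \xi''\otimes\xi'&0\end{pmatrix}
\]
satisfies $\beta(c)=e$ and
$\pm c\le\diag(\xi'\otimes\xi',\xi''\otimes\xi'')\le a_0(u)$. Define
$a^\pm:=a_0(u)\pm c/11$. Then $\beta(a^\pm)=\pm e/11$ and
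$\frac{10}{11}a_0(u)\le a^\pm\le\frac{12}{11}a_0(u)$.

Left or right multiplication by a quaternion $y$ is $|y|$ times an orthogonal map.
Hence $B_ra_0(u)B_r^*$ has trace at least $3|r|^2$ and operator norm at most $|r|^2$.
Consequently,
\[
\tr[B_ra^\pm B_r^*]\ge\tfrac{30}{11}|r|^2=\tfrac52\cdot\tfrac{12}{11}|r|^2
\ge\tfrac52|B_ra^\pm B_r^*|_{\rm op},
\]
and $a^\pm\in\mathcal A(\pm e)$.

\smallskip
\emph{Step 2: The sets, and properties \textup{(i)} and \textup{(ii)}.}
Let $K(e)$ be the convex hull of
$\{L_raL_r^*\colon|r|\le3,\ a\in\mathcal A(e)\}$. It is compact, and it is nonempty by
Step~1. By \eqref{eq: tilt} and the convexity of $\cI$,
\begin{equation}\label{eq: K}
\beta(k)=e/11,\qquad\nabla N(x)\,k\,\nabla N(x)^*\in\cI
\qquad\text{for }k\in K(e),\ x\in\bR^{12}.
\end{equation}
Put $\Pi:=\diag(0,I_4)\in\bS^{12}$, and recall the polygon $D$ from
Example~\ref{ex: markov}. Let $\Sigma(\eps,g)$ consist of all matrices
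\begin{equation}\label{eq: Sigma}
a=\sum_{j=1}^4\Big(\frac{1+m_j}8k_j^++\frac{1-m_j}8k_j^-+\eps y_j\Pi\Big)
\end{equation}
with $(m_j,y_j)\in D(g_j)$ and $k_j^\pm\in K(\pm e_j)$. These sets are compact and
uniformly bounded. They are convex because $D(g_j)$ is convex and
$sK+s'K=(s+s')K$ for convex $K$ and $s,s'\ge0$.

Write $h_j^\pm(A):=\max_{k\in K(\pm e_j)}\frac12\tr[kA]$. Maximizing first over the
matrices $k_j^\pm$, we find
\[
\max_{a\in\Sigma(\eps,g)}\tfrac12\tr[aA]=\sum_{j=1}^4\Big[\frac{h_j^++h_j^-}8
+h\Big(g_j;\frac{h_j^+-h_j^-}8,\frac\eps2\tr[\Pi A]\Big)\Big].
\]
Thus (i) follows from \eqref{eq: polygon}.

For $a$ as in \eqref{eq: Sigma}, the identities \eqref{eq: K} and $\beta(\Pi)=0$ give
$44\beta(a)=\sum_jm_je_j=m$. In particular, $|m-g|\le4$. Furthermore,
$\nabla N\,\Pi\,\nabla N^*=I_4$ and $\sum_jy_j\ge\sum_j|m_j-g_j|\ge|m-g|$. Together
with \eqref{eq: K} and $I_4\in\cI$, this proves~(ii).

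\smallskip
\emph{Step 3: Property \textup{(iii)}.}
Let $U=(U',U'')$ be the strong solution of
\[
dU=\diag\big(Q(U'),Q(U'')\big)\,dW,\qquad U_0=0 .
\]
If $|y|\ge1$, then $Q(y)y=0$ and $\tr[Q(y)^2]=3$. Hence, on every time interval where
$|U'|>1$, the martingale part of $|U'|^2$ is constant and $|U'|^2$ grows at rate three.
It follows that $|U'|^2\le4$ on $[0,1]$. The same holds for $U''$, so $|U|\le3$.

Set $\varsigma:=L_U\diag(Q(U'),Q(U''))$. Since $\beta(a_0(U))=0$, It\^o's formula gives
$\int_0^\cdot\varsigma\,dW=(U,U'U'')$, and $N$ vanishes along this process. Finally,
apply Step~1 with $u=U_r$ and $e=e_j$ to obtain $a_j^\pm$. Choose $m_j=y_j=0$ and
$k_j^\pm=L_{U_r}a_j^\pm L_{U_r}^*$ in \eqref{eq: Sigma}. This shows that
$\varsigma_r\varsigma_r^*=L_{U_r}a_0(U_r)L_{U_r}^*\in\Sigma(\eps,0)$. \qed

\subsection{Proof of Lemma~\ref{lem: gamma}}
Let $\mathcal B$ be the set of real functions on $\bR^{12}$ that are Fourier transforms
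of finite complex measures with compact support. This set is an algebra containing the
constants. Its elements are bounded and satisfy derivative bounds of the form required
in~(i).

The function $\chi(y):=(y-\sin y)/y^3$ is continuous and positive on $\bR$, and
$y^2\chi(y)\to1$ as $|y|\to\infty$. Integration by parts gives
\[
\chi(y)=\tfrac12\int_0^1(1-r)^2\cos(ry)\,dr,\qquad
y\chi(y)=\int_0^1(1-r)\sin(ry)\,dr .
\]
Hence $\chi(x_i)$ and $x_i\chi(x_i)$ belong to $\mathcal B$. The components of $N$ are
polynomials of degree at most one in each coordinate. Therefore the components of
\[
\Gamma_0(x):=N(x)\prod_{i=1}^{12}\chi(x_i)
\]
belong to $\mathcal B$. Moreover, $|\Gamma_0|\ge c|N|/V$ for some $c>0$.

Put $\phi(r):=(2r+c/(2\Lambda))^{-1}$. By the Weierstrass theorem there is a polynomial
$\mathsf p$ with $\phi(r)/2\le\mathsf p(r^2)\le\phi(r)$ for
$0\le r\le\sup|\Gamma_0|$. The components of
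$\Gamma:=\mathsf p(|\Gamma_0|^2)\Gamma_0$ belong to $\mathcal B$, and $\Gamma$ vanishes
on $\{N=0\}$. With $r=|\Gamma_0|$ we have $|\Gamma|\le r\phi(r)\le1/2$. On
$\{N\ne0\}$,
\[
\frac1{|\Gamma|}\le\frac2{r\phi(r)}=4+\frac c{\Lambda r}\le4+\frac V{\Lambda|N|}.
\]
This proves the lemma. \qed

\appendix
\section{The Markovian example}\label{app: example}

We prove the claims of Example~\ref{ex: markov}, identifying a point $x\in\bR^3$ with
the constant path. Put $g_j(t,x):=\frac12\sin(\mu(t)x_j)$. For $t>0$, the set
$\Theta(t,x)$ consists of the pairs $(b,\eps(t)\sum_jy_jI_3)$ with
$(b_j,y_j)\in D(g_j(t,x))$. Thus all its elements have the form $(b,\bar aI_3)$ with
\begin{equation}\label{eq: penalty}
\bar a\ge\eps(t)|b-g(t,x)|,\qquad|b-g(t,x)|\le3 .
\end{equation}
Also, $(0,0)\in\Theta(t,0)$. The stated classes follow from
$\sup_{y>0}y^\nu e^{-cy}=(\nu/(ce))^\nu$ and Stirling's formula.

\smallskip
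(a) Suppose that $(b,\sigma)$ is a representation with Lipschitz constant $L$. Fix
$t>0$ and choose $f$ with $b(f,t,0)=0$ and $\sigma(f,t,0)=0$. At $x=(y,0,0)$ with
$y>0$, the inequality \eqref{eq: penalty} gives $|g(t,x)|\le Ly+L^2y^2/\eps(t)$.
Dividing by $y$ and letting $y\to0$, we obtain $\mu(t)\le2L$. This is impossible,
because $\mu$ is unbounded.

\smallskip
(b) The constant path is admissible, so $v(0,0)=0$. Let $t>0$, $x\ne0$ and
$P\in\cC(t,x)$. By \eqref{eq: lyapunov} and \eqref{eq: penalty}, the drift of
$\Psi(X)$ is at most
\[
-\frac{\la X,g\ra}{2|X|^{5/2}}
+\frac{|b-g|}{|X|^{5/2}}\Big(\frac{|X|}2-\frac\eps8\Big).
\]
The second term is at most $12\eps^{-3/2}$. If $|X|\le1/\mu$, then
$\la X,g\ra\ge\mu|X|^2/4$. If $|X|>1/\mu$, the first term is at most $\mu^{3/2}/2$ and
$\mu\Psi(X)/8\le\mu^{3/2}/8$. In both cases, the first term is at most
$-\mu\Psi(X)/8+\mu^{3/2}$.

Put $\mathcal E(r):=\exp(-\frac18\int_r^T\mu(s)\,ds)=Ce^{-r^{-\delta}/(8\delta)}$. We
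apply It\^o's formula to $\mathcal E(r)\Psi(X_r)$ and localize as in Step~4 of the
proof of Theorem~\ref{thm: negative}. This gives
\[
E^P[\Psi(X_T)]\le\mathcal E(t)|x|^{-1/2}
+\int_0^T\mathcal E(r)\big(\mu(r)^{3/2}+12\eps(r)^{-3/2}\big)\,dr .
\]
The integral is finite, since $\eps(r)^{-3/2}=e^{3r^{-\delta}/(32\delta)}$. For
$|x|=t$, the right side is therefore bounded by a constant $c$ that does not depend on
$t$ or $P$. As $\min\{|X_T|,1\}^{-1/2}\le1+\Psi(X_T)$, Jensen's inequality gives
$v(t,x)\le-(1+c)^{-2}$ whenever $|x|=t>0$. Hence $v$ is discontinuous at $(0,0)$.

\begin{thebibliography}{99}

\bibitem{AB} C.~D.~Aliprantis and K.~C.~Border.
\emph{Infinite Dimensional Analysis}. Springer, 3rd ed., 2006.

\bibitem{AF} J.-P.~Aubin and H.~Frankowska.
\emph{Set-Valued Analysis}. Birkh\"auser, 1990.

\bibitem{BW} P.~Baird and J.~C.~Wood.
\emph{Harmonic Morphisms between Riemannian Manifolds}. Oxford University Press, 2003.

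\bibitem{bihari} I.~Bihari.
A generalization of a lemma of Bellman and its application to uniqueness problems of
differential equations. \emph{Acta Math. Acad. Sci. Hungar.}, 7:81--94, 1956.

\bibitem{CGRR} A.~Cosso, F.~Gozzi, M.~Rosestolato and F.~Russo.
Path-dependent Hamilton--Jacobi--Bellman equation: Uniqueness of Crandall--Lions
viscosity solutions. arXiv:2107.05959.

\bibitem{C} D.~Criens.
A convergence theorem for Crandall--Lions viscosity solutions to path-dependent
Hamilton--Jacobi--Bellman PDEs. arXiv:2304.08919, 2023.

\bibitem{CN} D.~Criens and L.~Niemann.
Nonlinear continuous semimartingales. arXiv:2204.07823, version of August 2023.

\bibitem{FS} H.~Frankowska and H.~Sedrakyan.
Stable representation of convex Hamiltonians. \emph{Nonlinear Anal.}, 100:30--42, 2014.

\bibitem{freidlin} M.~I.~Freidlin.
On the factorization of non-negative definite matrices.
\emph{Theory Probab. Appl.}, 13:354--356, 1968.

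\bibitem{gomoyunov} M.~Gomoyunov.
Minimax solutions of path-dependent Hamilton--Jacobi equations under weakened
assumptions with application to differential games. arXiv:2603.16168, 2026.

\bibitem{IW} N.~Ikeda and S.~Watanabe.
\emph{Stochastic Differential Equations and Diffusion Processes}.
North-Holland, 2nd ed., 1989.

\bibitem{kolmogorov} A.~N.~Kolmogorov.
On inequalities between the upper bounds of the successive derivatives of an arbitrary
function on an infinite interval. \emph{Amer. Math. Soc. Translation}, no.~4, 1949.

\bibitem{krylov} N.~V.~Krylov.
On factorizations of smooth nonnegative matrix-values functions and on smooth functions
with values in polyhedra. arXiv:0706.0192, 2007.

\bibitem{MP} A.~Misztela and S.~Plaskacz.
Stable representations of Hamilton--Jacobi--Bellman equations with infinite horizon.
arXiv:2602.14156, 2026.

\bibitem{nutz} M.~Nutz.
Random $G$-expectations. \emph{Ann. Appl. Probab.}, 23(5):1755--1777, 2013.

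\bibitem{PCP} J.~Park, D.~Criens and H.~Park.
Sublinear Markov semigroups beyond uniqueness. arXiv:2609.37881, 2026.

\bibitem{PS} R.~S.~Phillips and L.~Sarason.
Elliptic-parabolic equations of the second order.
\emph{J. Math. Mech.}, 17:891--917, 1968.

\bibitem{ST} H.~M.~Soner and N.~Touzi.
A stochastic representation for mean curvature type geometric flows.
\emph{Ann. Probab.}, 31(3):1145--1165, 2003.

\bibitem{SV} D.~W.~Stroock and S.~R.~S.~Varadhan.
\emph{Multidimensional Diffusion Processes}. Springer, 1979.

\bibitem{WY} S.~Watanabe and T.~Yamada.
On the uniqueness of solutions of stochastic differential equations II.
\emph{J. Math. Kyoto Univ.}, 11:553--563, 1971.

\bibitem{zhou} J.~Zhou.
Viscosity solutions to second order path-dependent Hamilton--Jacobi--Bellman equations
and applications. arXiv:2005.05309v3, 2022.

\end{thebibliography}
\end{document}
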